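# Privacy-Preserving Correlated Data Publication: A Short Proof That Uniform Noise Is Optimal at High Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sun, Zhao, He, Cheng and Quevedo showed that, for two attributes with a prescribed noise variance, uniform noise on a disk is optimal in the sense of (ε, δ)-multi-dimensional data-privacy (MDDP). The attacker sees only the published data, and each competing noise is compared with the uniform one for all sufficiently small ε. We prove this theorem with one test function and one chain of inequalities. The proof needs no bound on the peak of the competing density, no analysis of an equality case, and no differentiation theorem. It gives strict optimality in every dimension, against noises with or without a density. We also show that the comparison for small ε cannot be replaced by one at a fixed ε: for each fixed small ε, uniform noise is optimal up to a factor 1 − O(ε²), but is not an exact minimizer.**

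***Index Terms*—Data privacy, noise adding mechanism, optimal distribution, concentration function, test function.**

## I. Introduction

Numerical records are often protected by adding random noise before they are released. The variance of the noise measures the loss of utility, and the chance that an attacker recovers the record to within ε measures the loss of privacy. The designer therefore wants to know which distribution makes this chance smallest for a given variance.

Sun *et al.* [1] studied this question for correlated attributes. Their main result on noise design [1, Theorem 5] is that, for two noise components of mean zero and variance σ² and with no constraint on their covariance, the uniform distribution on the disk of radius 2σ is optimal. Their proof rules out a competitor that is strictly better for all sufficiently small ε. The earlier scalar work [2, Definition 3.4] defines optimality by a stronger requirement: every other distribution must be strictly worse for all sufficiently small ε. We prove the stronger statement.

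The existing arguments work with the peak of the noise density, which leaves two tasks. 1) One must show that every competitor has a strictly higher peak than the uniform density. This takes an extremal inequality and its equality case. 2) One must convert the peak back into the probability of a small cube. We avoid both tasks by bounding the largest cube probability from below by a weighted integral of cube probabilities.

Our contributions are the following.

- We give a direct, self-contained proof of [1, Theorem 5] whose only estimate is the chain (5) below. It covers every dimension and does not assume that the competitor has a density.
- We show that the statement cannot be strengthened to exact optimality at a fixed small ε, and we bound how much a competitor can gain there.

Section II reviews earlier proofs, and Section III states the problem. Section IV contains the whole proof of the main theorem. Section V treats a fixed accuracy, and Section VI concludes.

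## II. Related Works

He, Cai and Guan [3] expressed the disclosure probability of a scalar mechanism, for unrestricted data, as the largest noise probability of an interval of length 2ε. He *et al.* [2] identified uniform noise as the scalar optimum, and [1] carries their argument to the plane. Both proofs proceed by contradiction. They pass from small intervals or squares to peak densities, and then compare second moments inside and outside the support of the uniform distribution.

The inequality for peak densities is classical: among densities with a given upper bound, the uniform density on a centered ball has the least second moment. It goes back to Hensley [4] and Ball [5], and Bobkov and Madiman [6, Proposition III.1] give a short proof by comparing radial distribution functions. The shortest proof we know is the bathtub argument [7, Theorem 1.14]. If $f^*$ is uniform on the ball of radius $R$ and $0\le f\le\max f^*$, one integrates the pointwise inequality

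$$(|z|^2-R^2)\,(f(z)-f^*(z))\ge 0. \tag{1}$$

Pääkkönen [8, Lemma 2 and Corollary 1] recently used this argument for a different, scalar privacy criterion. There the link between small intervals and the peak is a separate proposition, proved by martingale convergence and a covering argument.

In probability theory, the disclosure probability is known as a Lévy concentration function. Such a function is proportional to the peak density of the variable after an independent uniform variable has been added. This smoothing device is used by Bobkov and Chistyakov [9] and, in several dimensions, by Melbourne, Tkocz and Wyczesany [10, Eq. (5)].

We borrow the smoothing device from [9], [10] and the quadratic weight from (1). The step we add is to perturb that weight, without changing its sign, by a function that distinguishes the competitor from the uniform noise.

## III. Preliminaries and Problem Formulation

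A data vector $x\in\mathbb R^N$ is published as $x^+=x+\theta$, where $\theta$ is a random noise vector. Fix $\sigma>0$. Table I lists the notation.

**TABLE I. Notation**

| Symbol | Definition |
|---|---|
| $\lvert z\rvert$, $\lVert z\rVert_\infty$ | Euclidean norm and maximum norm |
| $R$ | the radius $\sigma\sqrt{N+2}$ |
| $B$, $S$, $V$ | the ball $\{\lvert z\rvert\le R\}$, its boundary sphere, and its volume |
| $\theta^*$ | a noise vector uniform on $B$ |
| $q(z)$ | the weight $R^2-\lvert z\rvert^2$ |

### A. Attack Model

As in [1, Theorem 5], the attacker observes $x^+$, knows the noise distribution, and has no other information on $x$. It guesses a value $a\in\mathbb R^N$ for the noise and reports $\hat x=x^+-a$. The report is ε-accurate if $\|\hat x-x\|_\infty=\|\theta-a\|_\infty\le\varepsilon$.

### B. Privacy Definition

*Definition 1 (**Disclosure probability**):* For $\varepsilon>0$, let

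$$\delta_\varepsilon(\theta)=\sup_{a\in\mathbb R^N}\Pr\{\|\theta-a\|_\infty\le\varepsilon\}. \tag{2}$$

This is the parameter δ of (ε, δ)-MDDP for the above attacker, as used in [1, Eq. (39)].

### C. Problem of Interest

A noise vector is *feasible* if it satisfies the constraints of [1, Eq. (36)], namely

$$\mathrm E\{\theta_i\}=0,\qquad \mathrm{Var}\{\theta_i\}=\sigma^2,\qquad i=1,\dots,N. \tag{3}$$

*Definition 2 (**Optimal noise** [2]):* A feasible noise $\theta'$ is optimal if, for every feasible $\theta$ with a different distribution, there is an $\varepsilon_1>0$ such that $\delta_\varepsilon(\theta')<\delta_\varepsilon(\theta)$ for all $\varepsilon\in(0,\varepsilon_1]$.

The noise $\theta^*$ is feasible. Indeed, $\mathrm E|\theta^*|^2=NR^2/(N+2)=N\sigma^2$, so by symmetry it has mean zero and covariance matrix $\sigma^2I$. Since its density is at most $1/V$,

$$\delta_\varepsilon(\theta^*)\le(2\varepsilon)^N/V. \tag{4}$$

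Equality holds for $\varepsilon\le R/\sqrt N$, because a cube of side $2\varepsilon$ then fits in $B$.

## IV. Optimal Noise Distribution

In this section we prove that $\theta^*$ is optimal. Of the constraints (3), only a bound on the total second moment is needed.

*Theorem 1:* Let $\theta$ be a random vector in $\mathbb R^N$ with $\mathrm E|\theta|^2\le N\sigma^2$ whose distribution differs from that of $\theta^*$. Then there is an $\varepsilon_1>0$, depending on the distribution of $\theta$, such that

$$\delta_\varepsilon(\theta)>\delta_\varepsilon(\theta^*)\qquad\text{for all }\varepsilon\in(0,\varepsilon_1].$$

In particular, the uniform distribution on $B$ is the unique optimal noise distribution in the sense of Definition 2.

*Proof:* The two distributions differ on $\mathbb R^N\setminus S$, since that set carries all the mass of $\theta^*$. Hence some continuous function $\psi$, with compact support disjoint from $S$, has $\mathrm E\psi(\theta)\ne\mathrm E\psi(\theta^*)$. On this support $|q|$ is bounded away from zero. Multiplying $\psi$ by a small constant of suitable sign, we may therefore assume that $|\psi|\le|q|$ and $\mathrm E\psi(\theta)>\mathrm E\psi(\theta^*)$.

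Put $h=q+\psi$. Then $h\ge0$ on $B$ and $h\le0$ outside $B$. The moment bound says that $\mathrm Eq(\theta)\ge\mathrm Eq(\theta^*)$, so $\mathrm Eh(\theta)>\mathrm Eh(\theta^*)$.

Let $U$ be uniform on $[-1,1]^N$ and independent of $\theta$. The density of $\theta+\varepsilon U$ at $a$ is $\Pr\{\|\theta-a\|_\infty\le\varepsilon\}/(2\varepsilon)^N$, which is at most $\delta_\varepsilon(\theta)/(2\varepsilon)^N$. By the signs of $h$ and dominated convergence,

$$\frac{\delta_\varepsilon(\theta)}{(2\varepsilon)^N}\int_B h\;\ge\;\mathrm Eh(\theta+\varepsilon U)\;\xrightarrow[\varepsilon\to0]{}\;\mathrm Eh(\theta)\;>\;\mathrm Eh(\theta^*)\;=\;\frac1V\int_B h. \tag{5}$$

Since $\int_Bh\ge0$, this forces $\delta_\varepsilon(\theta)>(2\varepsilon)^N/V$ for all sufficiently small $\varepsilon$, and (4) finishes the proof. ■

*Remark 1:* For $N=2$ we have $R=2\sigma$, so the optimal density is

$$f^*(z_1,z_2)=\begin{cases}\dfrac1{4\pi\sigma^2},& z_1^2+z_2^2\le4\sigma^2,\\[4pt] 0,&\text{otherwise},\end{cases}$$

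with covariance matrix $\sigma^2I$. This is [1, Theorem 5]. For $\varepsilon\le\sqrt2\,\sigma$, the disclosure probability of this density is $\varepsilon^2/(\pi\sigma^2)$. The slightly larger value $\varepsilon^2/(3\sigma^2)$ given in [1, Remark 9] is that of two independent uniform noises.

*Remark 2:* For $N=1$, Theorem 1 gives the uniform distribution on $[-\sqrt3\sigma,\sqrt3\sigma]$, which is [1, Lemma 1]. For independent components, (2) factors as $\prod_i\delta_\varepsilon(\theta_i)$. Independent uniform noises are therefore optimal among feasible noises with independent components, which is the noise design in [1, Theorem 2].

*Remark 3:* The proof uses three general facts, none of which concerns an extremal problem.

1) Fubini's theorem gives the density of $\theta+\varepsilon U$.
2) Dominated convergence applies because $h$ is continuous and $|h(\theta+\varepsilon U)|\le2R^2+2(|\theta|+\sqrt N)^2$ for $\varepsilon\le1$.
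3) A finite Borel measure on an open set is determined by the integrals of continuous functions with compact support in that set. Indeed, the functions $\max\{0,1-n\operatorname{dist}(z,K)\}$ decrease to the indicator of a compact set $K$.

*Remark 4:* The shortest proof of Theorem 1 that we can assemble from the works in Section II has three stages. It integrates (1), uses the equality case to show that every other admissible density has essential supremum above $1/V$, and applies the Lebesgue differentiation theorem or a substitute to return to cubes. Noises without a density need a further argument. The equality case cannot be omitted, because a strict inequality between cube probabilities may become an equality between peaks as $\varepsilon\to0$.

The first of these stages is already short, and our proof keeps its sign idea. The simplification is that the remaining stages disappear. In (5), strictness comes from the choice of $\psi$, the left-hand side is already the disclosure probability, and no density of $\theta$ occurs.

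## V. Privacy Analysis at a Fixed Accuracy

The statement of [1, Theorem 5] does not quantify ε, although its proof concerns small ε. In this section we show that the reading with ε fixed is false, so that $\varepsilon_1$ in Theorem 1 must depend on the competitor. Section IV does not rely on this section.

*Theorem 2:*

1) For every $\varepsilon>0$ and every feasible $\theta$,

$$\delta_\varepsilon(\theta)\ge\Big(1-\frac{N\varepsilon^2}{6\sigma^2}\Big)\,\delta_\varepsilon(\theta^*). \tag{6}$$

2) For every $\varepsilon\in(0,R/\sqrt N]$, there is a feasible $\theta$ with a bounded density such that $\delta_\varepsilon(\theta)<\delta_\varepsilon(\theta^*)$.

*Proof:* 1) The first inequality in (5) also holds for $h=q$. We have $\mathrm Eq(\theta)=\mathrm Eq(\theta^*)=2\sigma^2$, $\mathrm EU=0$ and $\mathrm E|U|^2=N/3$. The inequality therefore reads

$$\frac{\delta_\varepsilon(\theta)}{(2\varepsilon)^N}\cdot2\sigma^2V\ge2\sigma^2-\frac{N\varepsilon^2}3.$$

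Together with (4), this gives (6) when the factor in (6) is nonnegative. Otherwise (6) is trivial.

2) We first lower the variance without raising the disclosure probability. Choose an interior point $b$ of $B$ such that the grid $\Lambda=b+2\varepsilon\mathbb Z^N$ misses $S$. This is possible because the excluded points form a countable union of spheres. Since $\Lambda$ is closed and $S$ is compact, we can fix $0<\rho<\min\{\varepsilon,\operatorname{dist}(\Lambda,S)\}$. The balls of radius $\rho$ centered on $\Lambda$ are disjoint, and each lies either inside or outside $B$. Define

$$g(z)=\begin{cases}2^N,&\operatorname{dist}(z,\Lambda)\le\rho/2,\\ 0,&\rho/2<\operatorname{dist}(z,\Lambda)\le\rho,\\ 1,&\text{otherwise}.\end{cases}$$

This function has period $2\varepsilon$ in each coordinate and average one. Its integral over every axis-parallel cube of side $2\varepsilon$ is thus $(2\varepsilon)^N$.

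Let $\theta^0$ have density $g/V$ on $B$ and zero elsewhere. It is obtained from $\theta^*$ by contracting each small ball inside $B$ toward its center by the factor $1/2$. This preserves the total mass and the mean, and it lowers all coordinate variances to a common value $\tau^2<\sigma^2$. By the property of $g$ and the equality case of (4),

$$\delta_\varepsilon(\theta^0)\le(2\varepsilon)^N/V=\delta_\varepsilon(\theta^*).$$

We now spend the variance that was saved. Let $Z$ be a centered Gaussian vector with covariance matrix $vI$, where $v>\sigma^2$ is so large that $(2\pi v)^{-N/2}<1/V$. Then $\delta_\varepsilon(Z)<\delta_\varepsilon(\theta^*)$. Put $\eta=(\sigma^2-\tau^2)/(v-\tau^2)\in(0,1)$, and let $\theta$ be the mixture of $\theta^0$ and $Z$ with weights $1-\eta$ and $\eta$. This noise is feasible, has a bounded density, and satisfies

$$\delta_\varepsilon(\theta)\le(1-\eta)\,\delta_\varepsilon(\theta^0)+\eta\,\delta_\varepsilon(Z)<\delta_\varepsilon(\theta^*).\qquad\blacksquare$$

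*Remark 5:* Lower bounds of the type (6) are known consequences of smoothing and the peak-density inequality; see [9] and the proof of [10, Theorem 17]. We include (6) to show that the gain in part 2 is small. For two attributes, no feasible noise improves on the disk by a relative amount larger than $\varepsilon^2/(3\sigma^2)$.

## VI. Conclusion

We proved that, against an attacker who sees only the published data, uniform noise on a ball has a strictly smaller disclosure probability than any other feasible noise once ε is small enough. The proof tests the smoothed noise against one perturbed quadratic weight, and its two-dimensional case is the optimal noise theorem of Sun *et al.* At a fixed small ε, uniform noise is nearly but not exactly optimal. We have not determined the exact optimum at a fixed ε.

## References

Item numbers cited from [2], [6] and [10] refer to the arXiv versions.

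[1] M. Sun, C. Zhao, J. He, P. Cheng, and D. E. Quevedo, "Privacy-preserving correlated data publication: Privacy analysis and optimal noise design," *IEEE Trans. Netw. Sci. Eng.*, doi: 10.1109/TNSE.2020.3044590.

[2] J. He, L. Cai, C. Zhao, P. Cheng, and X. Guan, "Privacy-preserving average consensus: Privacy analysis and algorithm design," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, no. 1, pp. 127–138; arXiv:1609.06368.

[3] J. He, L. Cai, and X. Guan, "Preserving data-privacy with added noises: Optimal estimation and privacy analysis," *IEEE Trans. Inf. Theory*, vol. 64, no. 8, pp. 5677–5690, 2018.

[4] D. Hensley, "Slicing convex bodies—bounds for slice area in terms of the body's covariance," *Proc. Amer. Math. Soc.*, vol. 79, no. 4, pp. 619–625, 1980.

[5] K. Ball, "Logarithmically concave functions and sections of convex sets in $\mathbb R^n$," *Studia Math.*, vol. 88, no. 1, pp. 69–84, 1988.

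[6] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, pp. 4940–4954, 2011; arXiv:1006.2883.

[7] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. Providence, RI, USA: Amer. Math. Soc., 2001.

[8] J. Pääkkönen, "Uniform noise minimises maximal leakage under an absolute-moment budget: A Hartley-type law," arXiv:2612.01399, 2026.

[9] S. G. Bobkov and G. P. Chistyakov, "On concentration functions of random variables," *J. Theoret. Probab.*, vol. 28, no. 3, pp. 976–988, 2015.

[10] J. Melbourne, T. Tkocz, and K. Wyczesany, "A Rényi entropy interpretation of anti-concentration and noncentral sections of convex bodies," arXiv:2406.04200, 2024.
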